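# Constrained Existence of Subgame Perfect and Weak Subgame Perfect Equilibria: A Complexity Classification for Every Fixed ω-Regular Objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multiplayer turn-based games on finite graphs, with pure strategies and no chance moves. An ω-regular language $L$ is fixed. Each player reads the play through his own coloring of the vertices, and wins if the resulting word is in $L$. The constrained existence problem asks for an equilibrium in which some given players win and others lose. We determine its complexity for every $L$, with the number of players part of the input, both for subgame perfect equilibria (SPEs) and for weak SPEs. The problem is either in logarithmic space or complete for one of P, NP, PSPACE and EXPTIME. The case is the same for both notions, and it is given by an explicit and decidable property of $L$. For instance, one request-response condition per player makes the problem EXPTIME-complete. We also characterize the objectives for which every equilibrium payoff can be obtained with polynomial memory.

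## 1 Introduction

Games on graphs model reactive systems whose components have goals of their own. *Subgame perfect equilibria* (SPEs) describe behavior that remains rational after every history. *Weak* SPEs [4] only have to resist deviations that change a strategy on finitely many histories. With ω-regular Boolean objectives both always exist [17]. The algorithmic question is therefore the *constrained existence problem*: is there an equilibrium with prescribed winners and losers?

This question has been answered one objective at a time. For weak SPEs, Brihaye, Bruyère, Goeminne and Raskin [3] obtain PSPACE-completeness for Reachability and Safety, NP-completeness for Co-Büchi and several richer classes, and NP-membership for Büchi. Their upper bounds rest on a fixpoint and on small symbolic witnesses. Such a list does not tell us which feature of an objective causes each complexity. Nor does it tell us whether other complexities occur, or whether weak SPEs are ever easier than SPEs. We answer these questions for all ω-regular objectives.

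**Main contributions.** The objective $L$ is fixed. The graph, the players, their colorings and the constraint form the input.

- We prove that the problem falls into one of five classes, the same for SPEs and weak SPEs, and that the class can be computed from $L$ (Theorem 4).
- The main step is a structure theorem for ω-regular languages (Theorem 9). Either $L$ is a Muller condition on windows of bounded length, or a player with objective $L$ can be used to store a bit for an unbounded time.
- We prove, without any complexity assumption, that polynomial memory suffices in the first case and does not in the second (Theorem 14).

**Related work.** Ummels initiated the study of the problem for SPEs and Nash equilibria [17, 18]. Brice, Raskin and van den Bogaard proved it NP-complete for SPEs in parity games [2]. To our recollection, the Büchi case for weak SPEs was later treated in Goeminne's thesis [12]. We claim no novelty for any single classical objective. Subgame perfection has recently been studied for preferences described by automata in the input [6]. Here we classify the individual objectives, in the spirit of Schaefer's theorem [16].

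Several tools are borrowed. Proposition 6 adapts the characterizations of [2, 3, 11]. The search for Büchi paths and the reduction for Co-Büchi follow Ummels [18], and QBF is used for Reachability in [3]. Our recurrent registers resemble the obstructions that make intersection problems for automata and monoids PSPACE-hard [10, 13].

**Structure of the paper.** Section 2 defines the problem and states the classification. Section 3 characterizes equilibrium outcomes, and then objectives. Section 4 proves the complexity and memory bounds. Section 5 concludes.

## 2 Preliminaries

**Multiplayer Boolean games.** Fix a finite alphabet $A$ and an ω-regular language $L\subseteq A^\omega$. An *$L$-game* consists of players $\Pi=\{1,\dots,n\}$, a finite directed graph $(V,E)$ without dead ends, a partition $(V_i)_{i\in\Pi}$ of $V$, an initial vertex $v_0$, and colorings $c_i:V\to A$. *Plays* and *histories* are the infinite and finite paths from $v_0$. Player $i$ *wins* a play $\rho$, and has gain $1$, if $c_i(\rho_0)c_i(\rho_1)\cdots\in L$. Otherwise he *loses* and has gain $0$. The *payoff* is the vector of gains.

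A strategy of player $i$ chooses a successor after every history ending in $V_i$. A strategy profile determines a play, its *outcome*. The *memory* of a profile is the least number of states of a single Moore machine that computes the moves of all players.

**Solution concepts.** A profile is an *SPE* if, in the subgame after any history, no player can increase his gain by changing his strategy. It is a *weak SPE* if this holds for changes on finitely many histories. The word *equilibrium* stands for either notion, fixed throughout a statement.

**Proposition 1** ([17]). *Every game on a finite graph with ω-regular Boolean objectives has an SPE.*

This also applies to the subgames of an $L$-game. Two further facts follow from the definitions.

- **(O1)** In a weak SPE, if the owner of the current vertex loses in the current subgame, then he loses in the subgame after each of his moves.
- **(O2)** Choose an equilibrium after each possible move, and let the owner take a move that is best for him. The result is an equilibrium.

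**Residuals and blocks.** We refer to [15] for standard facts on ω-automata and finite semigroups. In particular, two ω-regular languages with the same ultimately periodic words are equal. We write $w_{<k}$ for the prefix of $w$ of length $k$.

For $p\subseteq A^\omega$ and $u\in A^*$, let $p\cdot u=\{w\mid uw\in p\}$. The *residuals* of $L$ are the languages $L\cdot u$. They are ω-regular and form a finite set $\mathrm{Res}$. The residuals $\emptyset$ and $A^\omega$ are called *trivial*. Every word fixes them.

Fix a deterministic parity automaton $\mathcal D$ for $L$, with priorities in $\{1,\dots,H\}$. It accepts when the largest priority seen infinitely often is even. The *type* of a nonempty word maps each state to the state reached on that word and the largest priority entered on the way. Words of the same type act in the same way on residuals. Replacing factors, even infinitely many, by factors of the same type preserves membership in every residual.

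Types form a finite semigroup, and so do sets of types. Hence there is $d\geq1$ such that $A^d$ and $A^{2d}$ have the same set of types. We call the words of $B=A^d$ *blocks*. Every nonempty product of blocks has the type of a single block.

**Constraint problem.**

**Definition 2.** The *constraint problem for $L$* takes an $L$-game and thresholds $x,y\in\{0,1\}^n$. It asks whether some equilibrium has a payoff between $x$ and $y$, componentwise.

For $w\in A^\omega$, let $\mathrm{Inf}_k(w)$ be the set of *windows* $(j\bmod k,\ w_j\cdots w_{j+k-1})$ that occur for infinitely many $j$.

**Definition 3.** The language $L$

- is *clopen* if, for some $k$, membership of $w$ depends only on $w_{<k}$;
- is *locally Büchi* if, for some $k$, there are sets of windows $F_u$, $u\in A^k$, such that $w\in L$ iff $\mathrm{Inf}_k(w)$ meets $F_{w_{<k}}$;
- is *locally Muller* if, for some $k$, membership of $w$ depends only on $w_{<k}$ and $\mathrm{Inf}_k(w)$;
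- *has a register* if there are residuals $p_0\neq p_1$ and nonempty words $z,t_0,t_1$ of equal length with $p_a\cdot z=p_a$ and $p_{1-a}\cdot t_a=p_a$ for $a=0,1$.

Clopen languages are locally Büchi, and locally Büchi languages are locally Muller. We shall see that locally Muller languages have no register.

**Theorem 4** (Classification). *Let $L$ be a fixed ω-regular language. Exactly one line of Table 1 applies to $L$, and it gives the complexity of the constraint problem for $L$, both for SPEs and for weak SPEs. This line is computable from an automaton for $L$.*

| Property of $L$ | Complexity |
|---|---|
| clopen | in logarithmic space |
| locally Büchi, not clopen | P-complete |
| locally Muller, not locally Büchi | NP-complete |
| not locally Muller, no register | PSPACE-complete |
| has a register | EXPTIME-complete |

*Table 1: The five cases.*

**Example 5.** Büchi lies on the second line, Co-Büchi on the third, and Reachability and Safety on the fourth.

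Over $\{a,b,c\}$, consider "infinitely many factors belong to $ac^*a$". This objective is prefix-independent, so it has no register. It separates $(c^{k-1}a\,c^{k-1}b)^\omega$ from $(c^{k-1}a\,c^{k-1}a\,c^{k-1}b)^\omega$ for every $k$, so it is not locally Muller. Its constraint problem is PSPACE-complete.

Over $\{\mathit{req},\mathit{grant},\mathit{idle}\}$, consider "every request is eventually granted". The residuals with and without a pending request form a register, with $z=\mathit{idle}$. The constraint problem is EXPTIME-complete.

## 3 Characterization

We first describe equilibrium outcomes by a fixpoint. We then describe the classes of Definition 3 by forbidden patterns.

**Equilibrium outcomes.** The *extended graph* has vertices $(v,r,(q_i)_i)\in V\times\mathbb Z_d\times\mathrm{Res}^n$ and edges
$$(v,r,(q_i)_i)\to(v',r+1,(q_i\cdot c_i(v))_i)\qquad\text{for }(v,v')\in E.$$
Let $X$ be its part reachable from $s_0=(v_0,0,(L)_i)$. Owners and colors are inherited from $V$, and $X_i$ denotes the vertices of player $i$. We now allow plays to start anywhere in $X$. A play from $(v,r,(q_i)_i)$ is won by $i$ if its $c_i$-color is in $q_i$. Thus each subgame depends only on its extended vertex, and all suffixes of a play have the same payoff.

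Let $R\subseteq X$. A play is *$R$-consistent* if every vertex of $R$ that it visits belongs to a player who wins it. The *duel against $i$* from a vertex $s$ is played in rounds, as follows.

1. Prover proposes an $R$-consistent play $\pi$ from $s$ that $i$ loses.
2. Challenger chooses a position $j$ with $\pi_j\in X_i$ and any successor $s'$ of $\pi_j$. The next round starts from $s'$.

Whoever cannot move loses. For weak SPEs, Prover wins every infinite duel. For SPEs, she wins it if $i$ loses the concatenation of the segments $\pi_0\cdots\pi_j$.

Let $W_i(R)$ be the set of vertices from which Prover wins, and put
$$\Phi(R)=\bigcup_i\,\bigl(X_i\setminus W_i(R)\bigr).$$
The map $\Phi$ is monotone. Let $R^*$ be its least fixpoint.

**Proposition 6.** *From every vertex of $X$, the equilibrium outcomes are exactly the $R^*$-consistent plays.*

*Proof.* Let $R'$ be the set of vertices whose owner wins in every equilibrium from that vertex. Equilibrium outcomes are $R'$-consistent. Let $s\in X_i\setminus R'$, and let $\sigma$ be an equilibrium from $s$ that $i$ loses. In the duel for $R'$, Prover always proposes the outcome of $\sigma$ after the history built so far. Player $i$ can produce this history by a finite deviation, so he loses the proposal. He can also produce the concatenation of an infinite duel, so he loses it if $\sigma$ is an SPE. Hence $\Phi(R')\subseteq R'$, and $R^*\subseteq R'$. Equilibrium outcomes are therefore $R^*$-consistent. By Proposition 1, an $R^*$-consistent play starts from every vertex.

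Conversely, let $\rho$ be $R^*$-consistent. The players follow a *current play*, initially $\rho$. At most one duel is running, and its last proposal is then the current play. Suppose that $i$ leaves the current play by a move $s\to s'$.

- If $i$ wins the current play, we stop any running duel and take any $R^*$-consistent play from $s'$.
- If a duel against $i$ is running, we treat the move as Challenger's answer and take Prover's next proposal.
- Otherwise, consistency gives $s\notin R^*=\Phi(R^*)$. We start a duel against $i$ from $s$, in which Prover follows a winning strategy. We let Challenger answer her first proposal by $s\to s'$, and take her next proposal.

Consider a subgame whose outcome $i$ loses, and let $i$ alone deviate. From his first departure on, a single duel against him keeps running. If he departs finitely often, the play ends in a proposal, which he loses. If he departs infinitely often, the play shares a suffix with the concatenation of the duel, which he loses in the SPE case. The profile is thus an equilibrium. ∎

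**Forbidden patterns.**

**Definition 7.** In each item below, all the finite words are nonempty, and those other than $u$ have the same length. The indices $a,b$ range over $\{0,1\}$.

- A *latch* consists of residuals $p,p_0,p_1$ and words $z,z',t_0,t_1$ such that $p\cdot z=p$, $p\cdot t_a=p_a$, $p_a\cdot z'=p_a$, $p_0\neq p_1$, and $p_0$ is nontrivial.
- A *recurrent register* consists of a bit $g$ and words $u,z,h_{ab}$ with the following property. Take an ultimately periodic sequence of terms $z,h_{ab}$ with infinitely many $h$-terms, and let $w$ be its concatenation. Now ignore the terms $z$. If eventually every $h_{ab}$ is followed by $h_{b0}$ or $h_{b1}$, then $uw$ has gain $g$. If infinitely often some $h_{a0}$ is followed by some $h_{1b}$, then $uw$ has gain $1-g$.
- A *Co-Büchi pattern* consists of words $u,z,t$ such that, for every infinite product $w$ of terms $z,t$, we have $uw\in L$ iff $t$ is used finitely often.
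- A *conjunction pattern* consists of words $u,z,t_0,t_1$ such that, for every infinite product $w$ of terms $z,t_0,t_1$, we have $uw\in L$ iff both $t_0$ and $t_1$ are used infinitely often.

A latch is a bit that can be written once. Every register gives a latch, with $p=p_0$. A recurrent register can be rewritten, but its value need not be visible in the residuals.

**Lemma 8.** *If $p\cdot z=p\neq p\cdot t$ for a residual $p$ and blocks $z,t$, then $L$ has a latch.*

*Proof.* The residual $p$ is nontrivial. Choose an ultimately periodic word $w$ in exactly one of $p\cdot z$ and $p\cdot t$. Then $p\cdot zw_{<j}\neq p\cdot tw_{<j}$ for all $j$. Below, $\ell$ is a large multiple of $d$, and $z^{\ell/d}$ is the word of the latch that fixes $p$.

Suppose that $p\cdot zw_{<j}$ is trivial for some $j$. Take $t_0=z'=z^{\ell/d}$ and $t_1=(zw)_{<\ell}$. Then $p_0=p$ and $p_1$ is trivial.

Otherwise, note that the sequence $(w_j,\ p\cdot zw_{<j},\ p\cdot tw_{<j})_j$ is ultimately periodic. Let $\ell$ also be a multiple of its period. Take $t_0=(zw)_{<\ell}$ and $t_1=(tw)_{<\ell}$, and let $z'$ consist of the next $\ell$ letters, which are the same in both words. ∎

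**Theorem 9** (Structure). *Let $L$ be ω-regular.*

1. *$L$ is locally Muller iff it has neither a latch nor a recurrent register.*
2. *If $L$ is locally Muller, then it is locally Büchi iff it has neither a Co-Büchi pattern nor a conjunction pattern.*

*Both properties are decidable.*

*Proof.* **Step 1: the patterns are obstructions.** Fix $k$. For a word $t$ of a pattern, let $\bar t=z^{3k-1}t$. Its length is a multiple of $k$.

Given a latch with $p=L\cdot u$, the words $u\bar t_0$ and $u\bar t_1$ have the same length and the same first $k$ letters, but different residuals. Given a recurrent register, the words $u(\bar h_{01}\bar h_{10})^\omega$ and $u(\bar h_{01}\bar h_{10}\bar h_{10})^\omega$ have the same first $k$ letters and the same set $\mathrm{Inf}_k$, but different gains. In both cases $L$ is not locally Muller.

The other two patterns prevent $L$ from being locally Büchi, because
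$$\mathrm{Inf}_k(uz^\omega)\subseteq\mathrm{Inf}_k(u\bar t^{\,\omega})\quad\text{and}\quad \mathrm{Inf}_k(u(\bar t_0\bar t_1)^\omega)=\mathrm{Inf}_k(u\bar t_0^{\,\omega})\cup\mathrm{Inf}_k(u\bar t_1^{\,\omega}).$$

For the converses, we assume from now on that $L$ has neither a latch nor a recurrent register.

**Step 2: reduction to periods.** Let $u$ be a product of $|\mathrm{Res}|$ blocks. Two of its prefixes in $B^*$ have the same residual, so some block fixes that residual. By Lemma 8, all blocks fix it. Hence $P=L\cdot u$ is prefix-independent as a language over $B$.

Let $K=\{v\in B^+\mid v^\omega\in P\}$. Membership in $K$ depends only on the type, so $K$ is regular. Let $\eta:B^+\to S$ be its syntactic morphism. Every element of $S$ is the image of a single block. The *status* of an element is *accepting* if it lies in $\eta(K)$, and *rejecting* otherwise. We have:

> (∗) The elements $\alpha\beta$ and $\beta\alpha$ have the same status. All powers of $\alpha$ have the same status.

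**Step 3: for every idempotent $e\in S$, the monoid $eSe$ is idempotent and commutative.** Suppose not. Then $eSe$ has distinct elements $\mu_1,\mu_2$ of the form $\alpha,\alpha^2$ or of the form $\alpha\beta,\beta\alpha$, with $\alpha,\beta\in eSe$. Since $S$ is syntactic, there are $\lambda,\lambda'\in S^1$ such that $\lambda\mu_1\lambda'$ and $\lambda\mu_2\lambda'$ have different statuses. By (∗), so do $\mu_1(e\lambda'\lambda e)$ and $\mu_2(e\lambda'\lambda e)$. These two products use exactly the same set $C\subseteq eSe$ of factors.

Let $N$ be the monoid generated by $C$, with identity $e$, and let $I$ be its minimal ideal. In a finite monoid, two idempotents generating the same ideal can be written $\alpha\beta$ and $\beta\alpha$. So all idempotents of $I$ have the same status. Call this status *bad*, and the other one *good*. One of our two products, say $\mu$, is good.

The ideal $N\mu N$ contains a good idempotent, namely a power of $\mu$. Choose such an idempotent $f$ with $NfN$ minimal. Then $f\notin I$. Moreover, every $\alpha$ with $N\alpha N\subsetneq NfN$ is bad, as one sees by taking its idempotent power.

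Let $T=\{r\in N\mid rN=fN\}$. There are $r_0\in T$ and $\gamma\in C$ with $r_0\gamma\notin T$. Otherwise $TN\subseteq T$, so $T$ would meet $I$, giving $f\in I$. By stability of finite monoids, $r_0\gamma N\subsetneq fN$ implies
$$Nr_0\gamma N\subsetneq NfN. \tag{1}$$

On the other hand, $\gamma$ is a factor of $\mu$, and hence of $f$. Write $f=\alpha\gamma\beta$ and put $r_1=f\alpha$ and $\kappa_1=\gamma\beta$. Then $r_1\kappa_1=f$. As $r_0\in T$, we can also choose $\kappa_0\in N$ with $r_0\kappa_0=f$.

Let $z$ be a block with image $e$, and let $h_{ab}$ be a block with image $\kappa_ar_b$. Take a period made of these blocks that contains an $h$-term. By (∗), its status is that of the product of the elements $r_b\kappa_{a'}$, where $h_{ab},h_{a'b'}$ runs over its cyclically consecutive $h$-terms. If always $b=a'$, this product is $f$, which is good. If one factor is $r_0\kappa_1=r_0\gamma\beta$, the product is bad by (1). Together with $u$, this is a recurrent register, a contradiction.

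**Step 4: $L$ is locally Muller.** We use the theorem of Brzozowski–Simon and McNaughton [7, 14]: a regular language whose syntactic semigroup has the property of Step 3 is locally testable. This means that, for every large enough $k$, membership in $K$ of a word of length at least $k$ depends only on its prefix, its suffix and its set of factors of length $k$. Lengths are counted in blocks here. Fix such a $k>|S|$.

Consider the de Bruijn graph with vertices $B^{2k}$ and edges $B^{2k+1}$. The label of a walk is the word that it appends. A closed walk has the status of its label. By (∗), rotating or repeating the walk does not change this status.

Take a vertex with a factorization $w'w''$, and a closed walk at this vertex, repeated sufficiently often. Its label ends in $w'w''$. Moving the suffix $w''$ to the front gives the *rotated label*, which begins with $w''$ and ends with $w'$. For two such walks, the rotated label of their concatenation is the product of their rotated labels.

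Take $|w'|=|w''|=k$. Two closed walks with the same edge set, started at a common vertex and repeated sufficiently often, have rotated labels with the same prefix, suffix and factors of length $k$. So the status of a closed walk depends only on its edge set.

Consider the words whose recurring factors of length $2k+1$ form the edge set of an accepting closed walk. They form an ω-regular language that agrees with $P$ on ultimately periodic words, and thus equals $P$. This holds for each of the finitely many words $u$ of Step 2. Hence $L$ is locally Muller, with a large multiple of $d$ as window length.

**Step 5: without the last two patterns, $L$ is locally Büchi.** We claim that, for every idempotent $e$ and all $\alpha,\beta\in eSe$,
$$\alpha\beta\text{ is rejecting}\iff\alpha\text{ and }\beta\text{ are rejecting}. \tag{2}$$
If $\alpha$ is accepting and $\alpha\beta$ is rejecting, blocks with images $\alpha$ and $\alpha\beta$ form a Co-Büchi pattern. Indeed, Step 3 gives the required equivalence for ultimately periodic products, and ω-regularity extends it to all products. With commutativity, this proves the direct implication. Suppose next that $\alpha,\beta$ are rejecting and $\alpha\beta$ is accepting. Then $e$ is rejecting, because $e\alpha$ is. Blocks with images $e,\alpha,\beta$ then form a conjunction pattern. This proves (2).

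Equivalence (2) transfers to closed walks at a common vertex. Since $2k>|S|$, two nonempty prefixes of that vertex have the same image. So it factors as $w'w''$ with $\eta(w')e=\eta(w')$ for some idempotent $e$. Let $v_1,v_2$ be the rotated labels of the two walks, and put $\alpha=e\eta(v_1)$ and $\beta=e\eta(v_2)$. These elements lie in $eSe$, and $\alpha\beta=e\eta(v_1v_2)$. By (∗), the statuses of $\alpha,\beta,\alpha\beta$ are those of the two walks and of their concatenation.

Let $F$ be the set of edges that lie on no rejecting closed walk. A closed walk that meets $F$ is accepting. Let $Z$ be a closed walk that avoids $F$. Each of its edges lies on a rejecting closed walk. Gluing these walks successively along $Z$ gives a rejecting closed walk $Z'$ that contains every edge of $Z$. The concatenation of $Z$ and $Z'$ has the edge set of $Z'$, so it is rejecting. Hence $Z$ is rejecting.

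Thus $P$ consists of the words with infinitely many factors in $F$. As this holds for every $u$, the language $L$ is locally Büchi.

Finally, the hypothesis of Lemma 8, the property of Step 3 and equivalence (2) are finite checks. The proof shows that their results determine both properties. ∎

## 4 Complexity of the constraint problem

We prove the upper bounds from Proposition 6 and the lower bounds from Theorem 9. Constants and degrees of polynomials may depend on $L$.

**The decision algorithm.** A *path query* consists of a finite graph $Y$ with an edge-preserving map to $X$, a start node, a set $R\subseteq X$, and two thresholds. It is *positive* if some infinite path from the start node has an $R$-consistent image whose payoff lies between the thresholds.

**Lemma 10.** *The constraint problem can be solved in time polynomial in $|X|+n$, using path queries on graphs with $O(|X|)$ nodes. Moreover, an instance is positive iff it has a certificate of size polynomial in $|X|+n$, which is checked by a polynomial-time test and by the positivity of polynomially many such queries.*

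*Proof.* Fix $R$ and $i$. A *position* is a pair $(s,m)$, where $m$ is a state of $\mathcal D$ whose language is the $i$-th residual of $s$. Given a proposal $\pi$ at $(s,m)$, each answer $(j,s')$ of Challenger yields a triple $(s',m',\ell)$. Here $m'$ is the state reached from $m$ on $c_i(\pi_0\cdots\pi_j)$, and $\ell$ is the largest priority entered. For weak SPEs we set $\ell=1$ instead.

Call a set $\Delta$ of triples *feasible* at $(s,m)$ if some proposal yields only triples of $\Delta$. This is a path query. Indeed, let a node of $Y$ record a vertex of $X$, together with the state and the largest priority obtained after reading its color. Delete the nodes at which Challenger can obtain a triple outside $\Delta$, and require that $i$ loses.

The duel is equivalent to a finite parity game. In this game, Prover chooses a feasible set and Challenger chooses a triple in it. Prover wins if the largest $\ell$ chosen infinitely often is odd. By [9], she has a positional winning strategy on her winning region, and this region is
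$$\theta_HZ_H\cdots\theta_1Z_1.\ \Bigl\{(s,m)\ \Bigm|\ \{(s',m',\ell)\mid (s',m')\in Z_\ell\}\text{ is feasible at }(s,m)\Bigr\}. \tag{3}$$
Here $\theta_\ell$ is a greatest fixpoint for odd $\ell$ and a least fixpoint for even $\ell$. Since $H$ is constant, polynomially many queries compute $W_i(R)$. Iterating $\Phi$ from $\emptyset$ gives $R^*$. By Proposition 6, one more query decides the instance.

A certificate consists of a set $R$ and, for each $i$, a set of positions with one set $\Delta$ attached to each. We test that these positions cover $X_i\setminus R$, that all triples lead back to these positions, and that every resulting cycle has odd largest priority. We query the feasibility of each $\Delta$, and the existence of an $R$-consistent play from $s_0$ that meets the constraint. If all checks succeed, then $\Phi(R)\subseteq R$. Hence $R^*\subseteq R$, and the instance is positive. Conversely, $R^*$ and Prover's positional strategies form a certificate for every positive instance. ∎

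**Upper bounds.**

**Proposition 11.** *The constraint problem for $L$ is*

1. *solvable in time $2^{O(n)}|V|^{O(1)}$;*
2. *in PSPACE if $L$ has no register;*
3. *in NP if $L$ is locally Muller;*
4. *in P if $L$ is locally Büchi;*
5. *in logarithmic space if $L$ is clopen.*

*Proof.* (1) We have $|X|\le 2^{O(n)}|V|$. To answer a path query, try each payoff between the thresholds. Delete the nodes over $R$ whose owner is to lose. Then test nonemptiness of the product with $n$ Büchi automata, each recognizing a residual or its complement. Lemma 10 gives the bound.

(2) Let $\mathcal A$ be the automaton on $\mathrm{Res}\times\mathbb Z_d$ in which a letter $a$ sends $(q,r)$ to $(q\cdot a,r+1)$. The *height* of $(v,r,(q_i)_i)$ is the sum over $i$ of the number of states reachable from $(q_i,r)$. It is $O(n)$ and never increases along an edge. It is unchanged exactly when every $(q_i,r)$ stays in its strongly connected component (SCC). Let $X(s)$ and $X^<(s)$ be the sets of vertices reachable from $s$ with equal and with smaller height.

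We claim that $X(s)$ has polynomial size. Let $k=|\mathcal A|^2$. Take two paths from $s$ in $X(s)$ with the same last $k+1$ vertices of $V$ and the same final value of $r$. For each player, the last $k$ steps give two runs of $\mathcal A$ on one word, in one SCC, with equal values of $r$.

If these runs end in different states, then they differ throughout, and some pair of states repeats. We obtain two distinct residuals that are fixed by a common nonempty word and are reachable from each other. The three words involved have lengths divisible by $d$. Replacing them by blocks gives a register. So the two paths have the same endpoint, and $|X(s)|=O(|V|^{k+1})$.

We now define a recursive procedure that decides whether $s\in R^*$ and, for each $i$, whether $s\in W_i(R^*)$. A duel depends only on the part of $R$ reachable from its start, and $X^<(s)$ is closed under successors. Hence $R^*\cap X(s)$ is the least fixpoint of
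$$R\mapsto X(s)\cap\Phi\bigl(R\cup(R^*\cap X^<(s))\bigr).$$
In the duels that define this map, a round starting at $s'\in X^<(s)$ is winning for Prover iff $s'\in W_i(R^*)$. We therefore evaluate (3) on positions over $X(s)$ only. To each queried set we add all triples over $X^<(s)\cap W_i(R^*)$.

The sets that we store have polynomial size. The product graphs of item (1) have nodes of polynomial size, so Savitch's algorithm tests their nonemptiness in polynomial space. Whenever it needs information on a vertex of $X^<(s)$, we make a recursive call. The recursion has depth $O(n)$, so the total space is polynomial. The final query from $s_0$ is answered in the same way.

(3) Let $k$ be as in Definition 3. The residual of a word of length at least $k$ depends only on its first $k$ letters and its length modulo $k$. So $X$ has polynomial size.

Given a path query, fix a history leading to its start. Let the nodes of $Y$ also record the first $k$ vertices, the last $k$ vertices and the length modulo $k$ of the whole history. The graph remains polynomial, and the payoff now depends only on the set of nodes visited infinitely often. A solution can thus be replaced by a lasso of polynomial length that has the same such set and visits no new node. Path queries are therefore in NP, and the certificates of Lemma 10 apply.

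(4) In the graph just built, player $i$ now wins iff he visits some set $F_i$ infinitely often. Let $x,y$ be the thresholds of the query. Start with the set $Z$ of nodes outside $\bigcup_{y_i=0}F_i$. As long as possible, delete a node over $R\cap X_i$, for some $i$, whose SCC in $Z$ misses $F_i$. Accept iff some final SCC $C$ satisfies these conditions:

- $C$ contains a cycle and meets $F_i$ whenever $x_i=1$;
- $C$ is reachable in the whole graph by a path on which every node over $R\cap X_i$ satisfies $C\cap F_i\neq\emptyset$.

If $C$ exists, going to $C$ and visiting all its nodes forever is a solution. Conversely, the nodes that a solution visits infinitely often are never deleted. They lie in one final SCC, which satisfies both conditions. Path queries are therefore in P, and Lemma 10 applies.

(5) The payoff depends only on the first $k$ vertices. Every history $\rho_0\cdots\rho_{k-1}$ begins an equilibrium outcome of its own subgame. Let $j<k-1$. By (O1) and (O2), it begins an equilibrium outcome of the subgame at $\rho_0\cdots\rho_j$ iff two conditions hold. First, it does so at $\rho_0\cdots\rho_{j+1}$. Second, if the owner of $\rho_j$ loses it, then each of his moves admits an equilibrium outcome that he loses. This recursion has constant depth and stores a constant number of vertices per level. ∎

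**Lower bounds.** We describe games as multigraphs in which each edge carries one nonempty word per player, all of the same length $\ell$. The game starts with a forced edge. To obtain an $L$-game, replace each edge by a path of $\ell$ vertices, colored by these words. The last vertex of the path belongs to the owner of the target of the edge. Its successors are the first vertices of the paths for the next edges. Unspecified words are arbitrary.

An *exit* is an edge to a fresh vertex with a self-loop. It lets us give each player any ultimately periodic word from a fixed finite set. One player, Eve, always reads the same letter and is thus indifferent. All the reductions below work in logarithmic space.

Some reductions use a player Adam, who is kept at a fixed nontrivial residual until an exit. Each exit can then be made winning or losing for him.

**Lemma 12** (Test). *Let $p\neq q$ be residuals, with $q$ nontrivial. One can give a player $j$ a vertex with two exits, one lost by Adam and one won by him, such that:*

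- *if the residual of $j$ is $p$, the exit lost by Adam is optimal for $j$;*
- *if it is $q$, the exit won by Adam is strictly better for $j$.*

*Proof.* We need ultimately periodic words $w\notin q$ and $w'\in q$ such that $w\in p$ or $w'\notin p$. If $p\not\subseteq q$, take $w\in p\setminus q$ and any $w'\in q$. Otherwise take $w'\in q\setminus p$ and any $w\notin q$. Player $j$ reads $w$ on the exit lost by Adam, and $w'$ on the other one. ∎

We call this vertex a *test of $p$ against $q$*.

A *program* has finitely many states and finitely many bits, initially $0$. Final states accept or reject. Every other state $q$ is existential or universal, and reads one bit $j(q)$. For each value $a$ read, it has a nonempty set of moves $(b,q')$, which write $b$ in that bit and go to $q'$.

We only use programs that have no infinite run from any configuration. This is enforced by incrementing a binary counter after each step and rejecting on overflow. Simulating polynomial-space machines shows that acceptance is EXPTIME-hard [8], and PSPACE-hard for deterministic programs.

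**Proposition 13.** *The constraint problem for $L$ is*

1. *P-hard if $L$ is not clopen;*
2. *NP-hard if $L$ has a Co-Büchi pattern or a conjunction pattern;*
3. *PSPACE-hard if $L$ has a latch;*
4. *PSPACE-hard if $L$ has a recurrent register;*
5. *EXPTIME-hard if $L$ has a register.*

*Proof.* (1) Some word of length $|\mathrm{Res}|$ has a nontrivial residual. So there are nonempty words $u,z$ such that $p=L\cdot u$ is nontrivial and $p\cdot z=p$. Given a monotone circuit, start at its output gate. Eve owns the OR gates and Adam the AND gates. Adam reads $u$ and then $z$ on each wire. Each input is an exit, which he loses iff the input is true. By (O1), (O2) and induction, Adam loses in some equilibrium iff the circuit evaluates to true.

(2) Given a CNF formula, arrange its clauses in a cycle. At each clause, Eve moves to a vertex for one of its literals, and the play continues to the next clause. There is one player per variable $\xi$. The players other than Eve first read $u$, and then $z$ unless stated otherwise.

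For a conjunction pattern, player $\xi$ reads $t_1$ on entering a vertex for $\xi$, and $t_0$ on entering a vertex for $\neg\xi$. Only Eve makes choices, so every play is an SPE outcome. Some play is lost by all variable players iff the formula is satisfiable.

For a Co-Büchi pattern, player $\xi$ reads $t$ on entering a vertex for $\neg\xi$. He owns the vertices for $\xi$, where he may take an exit. On the exits, the variable players read $z^\omega$ and an additional player reads $t^\omega$. We require this additional player to win, which means that no exit is taken.

If such a weak SPE outcome visits a vertex for $\xi$, then $\xi$ wins by (O1), so $\neg\xi$ is visited finitely often. The literals visited infinitely often are therefore consistent and satisfy every clause. Conversely, fix a satisfying assignment. Let Eve always choose true literals, and let $\xi$ exit iff he is false. In every subgame, each variable player wins or never moves. This is an SPE that meets the constraint.

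(3) Take a quantified Boolean formula in prenex CNF. Eve sets the existential variables and Adam the universal ones, in order. Then Adam chooses a clause and Eve chooses one of its literals.

There is one player per literal. The first edge takes these players and Adam to the residual $p$, and Adam then reads $z$. A literal player reads $z$ until his variable is set. At that step he reads $t_1$ if his literal is true and $t_0$ otherwise. Afterwards he reads $z'$. The player of the chosen literal finally plays a test of $p_1$ against $p_0$. By Lemma 12, (O1), (O2) and induction, Adam loses in some equilibrium iff the formula is true.

(4) Take a deterministic program. Eve owns all vertices, so every play is an SPE outcome. For each non-final state $q$ and each value $a$, with move $(b,q')$, add an edge $q\to q'$ marked $(j(q),a,b)$. Rejecting states have a self-loop marked $(1,1,0)$. Accepting states lead back to the initial state through a *reset chain*, which offers two edges marked $(j,0,0)$ and $(j,1,0)$ for each bit $j$ in turn.

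Each bit $j$ has two players, who first read $u$. On an edge marked $(j,a,b)$, one of them reads $h_{ab}$ and the other reads $h_{1-a,1-b}$. On all other edges they read $z$. We require all these players to have gain $g$.

If the program accepts, repeating its run and the appropriate reset gives a play that meets the constraint. Conversely, if some play meets it, then so does a lasso, by ω-regularity. In its period, each value read from a bit equals the value last written there. Otherwise one of the two players would see some $h_{a0}$ followed by some $h_{1b}$ infinitely often.

The period is thus a genuine computation, and it is not a rejecting loop. Since the program has no infinite run, the period passes through the reset chain. It then follows the run from the initial configuration until the next reset. So this run accepts.

(5) Take an alternating program, with one player per bit. Both residuals of the register are nontrivial, since each leads to the other. The first edge takes the bit players and Adam to $p_0$. They then read $z$ unless stated otherwise. Final states are exits, which Adam loses iff they accept. A non-final state $q$ is simulated in three steps.

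- Eve announces a value $a$ for the bit $j(q)$.
- Adam either lets the game continue, or sends player $j(q)$ to a test of $p_a$ against $p_{1-a}$.
- A move $(b,q')$ for $q$ and $a$ is chosen, by Eve if $q$ is existential and by Adam otherwise. If $b\neq a$, player $j(q)$ reads $t_b$.

As long as the announcements are true, the residuals of the bit players encode a configuration. We prove two claims by induction on the maximal length of a run from it. Both are clear at final states.

*If Adam loses in some weak SPE, the configuration accepts.* By (O1), after Eve's announcement Adam loses both by testing and by continuing. By Lemma 12, the announcement is true. If $q$ is existential, Adam loses after Eve's move. If $q$ is universal, he loses after every move, by (O1). The induction hypothesis concludes.

*If the configuration accepts, Adam loses in some SPE.* Eve announces the true value, and the tested player takes the exit lost by Adam. At accepting successors we use the induction hypothesis, and Eve chooses such a successor if $q$ is existential. In all other subgames, including those after a false announcement, we use Proposition 1. By (O2), these choices form an SPE. ∎

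**Proof of Theorem 4.** A register gives a latch, so by Theorem 9 the five cases are exclusive and exhaustive. Proposition 11 gives the upper bounds. Theorem 9 and Proposition 13 give the lower bounds.

The two locality properties are decidable by Theorem 9. The language $L$ is clopen iff all words of length $|\mathrm{Res}|$ have trivial residuals. Finally, the words of a register can be padded with $z^{d-1}$ and then replaced by blocks. The existence of a register is thus a finite check. ∎

**Memory.** The symbolic witnesses of [3] give weak SPEs of polynomial memory for the classical prefix-independent objectives. The next theorem identifies the exact scope of this phenomenon. By Example 5, prefix-independence alone does not suffice.

**Theorem 14.** *Let $L$ be a fixed ω-regular language.*

1. *If $L$ is locally Muller, every equilibrium payoff of an $L$-game is achieved by an equilibrium whose memory is polynomial in the size of the game.*
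2. *Otherwise, for every $m$ there is an instance of size polynomial in $m$ whose constraint is met by some SPE, while every weak SPE that meets it has memory $2^{\Omega(m)}$.*

*Proof.* (1) Use the profile of Proposition 6, with the positional strategies of Lemma 10. The current play is then one of polynomially many plays: the initial one, one for each vertex of $X$, and one for each player and position. By the proof of Proposition 11(3), all of them can be lassoes of polynomial length. It suffices to remember the current lasso, the place reached in it, the opponent in the running duel and his state of $\mathcal D$.

(2) By Theorem 9, there is a latch or a recurrent register. For a latch, apply the reduction of Proposition 13(3) to
$$\forall\xi_1\cdots\forall\xi_m\,\exists\zeta_1\cdots\exists\zeta_m\ \bigwedge_j(\xi_j\vee\neg\zeta_j)\wedge(\neg\xi_j\vee\zeta_j).$$
If Adam loses in a weak SPE, he loses after each of his $2^m$ assignments, so Eve copies each of them. The corresponding histories end in only two vertices. Hence the memory is at least $2^{m-1}$.

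For a recurrent register, apply the reduction of Proposition 13(4) to a program of size polynomial in $m$ that counts to $2^m$ and accepts. A profile of memory $M$ has an outcome of period at most $M|V|$. If it meets the constraint, this period contains the whole run. Hence $M\geq 2^m/|V|$. ∎

## 5 Conclusion and future work

For every fixed ω-regular objective, constrained existence has the same complexity classification for SPEs and for weak SPEs. Above NP, this complexity reflects how an objective can store a bit. A latch or a recurrent register gives PSPACE-hardness and rules out polynomial memory. A bit that can be rewritten in the residuals gives EXPTIME-completeness.

Three questions lie outside our theorem. First, several of our reductions require some players to lose, so the table may change if constraints can only require players to win. Second, we have not classified the problem for Nash equilibria, which has been studied for classical objectives in [1, 18]. Third, weak SPEs exist whenever there are finitely many payoffs [5]. It is natural to ask for a similar classification when a fixed family of ω-regular languages defines more than two gains.

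## References

[1] P. Bouyer, R. Brenguier, N. Markey, M. Ummels. Pure Nash equilibria in concurrent deterministic games. *Logical Methods in Computer Science* 11(2), 2015.

[2] L. Brice, J.-F. Raskin, M. van den Bogaard. On the complexity of SPEs in parity games. *CSL*, 2022.

[3] T. Brihaye, V. Bruyère, A. Goeminne, J.-F. Raskin. Constrained existence problem for weak subgame perfect equilibria with ω-regular Boolean objectives. *GandALF*, 2018. arXiv:1809.03888.

[4] T. Brihaye, V. Bruyère, N. Meunier, J.-F. Raskin. Weak subgame perfect equilibria and their application to quantitative reachability. *CSL*, 2015.

[5] V. Bruyère, S. Le Roux, A. Pauly, J.-F. Raskin. On the existence of weak subgame perfect equilibria. *FoSSaCS*, 2017.

[6] V. Bruyère, C. Grandmont, N. Meunier, J.-F. Raskin. Subgame perfection in graph games with ω-recognizable preference relations. arXiv:2609.22906, 2026.

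[7] J. A. Brzozowski, I. Simon. Characterizations of locally testable events. *Discrete Mathematics* 4, 1973.

[8] A. K. Chandra, D. Kozen, L. J. Stockmeyer. Alternation. *Journal of the ACM* 28, 1981.

[9] E. A. Emerson, C. S. Jutla. Tree automata, mu-calculus and determinacy. *FOCS*, 1991.

[10] L. Fleischer, M. Kufleitner. The intersection problem for finite monoids. *STACS*, 2018.

[11] J. Flesch, A. Predtetchinski. A characterization of subgame-perfect equilibrium plays in Borel games of perfect information. *Mathematics of Operations Research* 42, 2017.

[12] A. Goeminne. *Equilibria in Multiplayer Games Played on Graphs*. PhD thesis, UMONS and ULB, 2021.

[13] D. Kozen. Lower bounds for natural proof systems. *FOCS*, 1977.

[14] R. McNaughton. Algebraic decision procedures for local testability. *Mathematical Systems Theory* 8, 1974.

[15] D. Perrin, J.-É. Pin. *Infinite Words: Automata, Semigroups, Logic and Games*. Elsevier, 2004.

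[16] T. J. Schaefer. The complexity of satisfiability problems. *STOC*, 1978.

[17] M. Ummels. Rational behaviour and strategy construction in infinite multiplayer games. *FSTTCS*, 2006.

[18] M. Ummels. The complexity of Nash equilibria in infinite multiplayer games. *FoSSaCS*, 2008.
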